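# Maximal Stability of Throughput Based User Association with Lomax File Sizes of Index Between 1 and 3, or with Randomized Scheduling Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under the Throughput based user association policy, a user entering a millimeter wave (mmWave) network joins the base station (BS) that offers it the highest throughput, and stays there until its file is sent. We ask whether this policy is maximally stable, *i.e.*, stable at every arrival rate below capacity. We assume Poisson arrivals and allow any finite numbers of BSs, radio frequency chains and user classes. Link rates are arbitrary but fixed during a transfer. First, when each BS shares its time equally, we prove that the policy is maximally stable for a class of heavy-tailed file size distributions that includes the Lomax (Pareto type II) distributions of index $1<\alpha<3$. The stationary number of users then has finite moments of all orders. Second, suppose that each BS gives its users independent scheduling weights, drawn after association from one explicit distribution, and advertises their sum in place of the number of users. The policy is then maximally stable for every file size distribution with finite mean. Both results follow from a scale-invariant Lyapunov function for the fluid model. Equal sharing with a single exponential file size distribution is not covered.

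**Index Terms**—mmWave Networks, User Association, Stability, Heavy Tails, Fluid Model.

## I. Introduction

Millimeter wave (mmWave) links offer large bandwidths, but their rates vary sharply with distance and blockage. A user may have a fast line of sight (LoS) link to one base station (BS) and much slower links to the others, and a nearby user may rank the same BSs differently. A file sent over a slow link occupies its BS for longer. User association therefore determines how much load the network carries, as well as where that load goes.

Gupta, Singh and Kasbekar [1] compared four simple online association policies for such networks: SNR based, Load based, Throughput based and Mixed. In their simulations the Throughput based policy was the best of the four and nearly reached capacity. Their proofs for this policy treat three parameter settings, each with two BSs, two rates and exponential file sizes. In the symmetric setting, they prove stability up to one third of capacity. They left networks with arbitrarily many BSs and rates for future work.

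The difficulty is that the policy looks at the *number* of users at a BS, whereas stability depends on the *work* that they bring. The ratio of the two changes with the mix of users, which depends on earlier decisions. Consequently, the policy does not minimize the drift of the usual quadratic Lyapunov functions.

In this paper, we determine the stability region of the policy in every finite network with Poisson arrivals and fixed link rates, in two settings.

1. **Equal sharing and heavy-tailed files.** With the scheduler and policy of [1], the network is stable at every arrival rate below capacity if file sizes are Lomax with index $1<\alpha<3$ or, more generally, satisfy Condition (H) below. The mean delay is finite even when file sizes have infinite variance (Theorem 4). At a given arrival rate, these properties survive small changes of the distribution, such as truncation at a large size (Theorem 5).
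2. **Randomized weights and arbitrary files.** One fixed distribution of scheduling weights makes the policy maximally stable for all file size distributions with finite mean, including exponential and deterministic ones (Theorem 6). Neither the users nor the BSs need to know file sizes or traffic statistics.

We do not settle the case of equal sharing with a single exponential file size distribution.

Section II reviews earlier work and Section III describes the model. Sections IV and V treat the two settings, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

The closest works are [1] and its predecessor for wireless LANs [2], which analyze selfish association in small networks using Lyapunov functions chosen case by case. Stability under server selection is studied in [3], in a model whose rates also depend on which BSs are active. The distributed association rules of [4] use measured BS loads rather than instantaneous user counts.

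The Throughput based policy is a weighted join-the-shortest-queue rule whose weights depend on both the user and the server. Stability of shortest-queue routing with restricted access is studied in [5]–[7]. When service rates depend on both the class and the server, the unweighted rule can be unstable below capacity; see [10] for an example. Stolyar's MinDrift rule [8] uses workloads instead, and its quadratic version is maximally stable [9], [10]. A workload based rule for wireless flows is given in [11]. These rules need the workload of each BS, or its user counts weighted by mean service times.

Yun and Proutiere [12] prove throughput optimality for selfish users who repeatedly probe other servers and migrate. Migration drives a large population towards a proportionally fair allocation. In our model a user chooses once, so many users can remain at BSs that they no longer prefer. We know of no earlier proof that this one-time selfish rule is maximally stable in general networks, for any file size distribution.

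Several ideas in our proofs come from elsewhere. Fluid limits as a route to stability are due to Rybko and Stolyar [13] and Dai [14]. Our fluid equation is a multiclass version of the processor sharing model of [15]. Pairing the derivative of the populations with the derivative of the payoffs, as in Lemma 2, is the passivity idea used for population games in [16], [17]. The quadratic function in Lemma 3 is of the type used in [18]. The function in Lemma 5 extends the sum of pairwise minima of job sizes used in [19]. Weighted time sharing is discriminatory processor sharing [20].

## III. System Model and User Association Policy

### A. Network and Channel Model

There are $B$ BSs, and BS $i$ has $m_i\ge1$ radio frequency (RF) chains. As in [1], interference is neglected. Users belong to finitely many classes. Class $k$ users arrive as a Poisson process of rate $\lambda_k=\lambda p_k>0$, where $\sum_kp_k=1$.

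A class $k$ user has data rate $r_{ik}\ge0$ with BS $i$ throughout its stay, and at least one of these rates is positive. The LoS/non-LoS models analyzed in [1] are special cases. For a given class, sums and minima over $i$ include only BSs with $r_{ik}>0$. Each user has an independent file size $S>0$, with distribution function $F_k$ and mean $\bar S_k<\infty$. It leaves when its file has been sent.

After joining a BS, a user receives an independent weight $G>0$ with $\mathbb EG=1$. Let $X_i$ be the total weight at BS $i$, and let $N=\sum_iX_i$. A user holds an RF chain for a fraction $\min(1,m_iG/X_i)$ of the time, so its throughput is
$$r_{ik}\min(1,m_iG/X_i).\tag{1}$$
We consider two schedulers.

**Equal sharing:** $G=1$. Then $X_i$ is the number of users at BS $i$, and (1) is the throughput formula of [1].

**Randomized weights:** $G=\frac23G_0$, where $G_0$ has density
$$\tfrac{15}{4}\,g^{1/2}(1+g)^{-7/2},\qquad g>0.\tag{2}$$
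Here $\mathbb EG=1$, and both $\mathbb EG^{3/2}$ and $\mathbb EG^{-1}$ are finite.

### B. User Association Policy

Under the **Throughput based policy**, an arriving class $k$ user joins a BS in
$$\arg\max_i\ r_{ik}\min\Big(1,\frac{m_i}{X_i+1}\Big).\tag{3}$$
Ties are broken by a fixed, possibly randomized, rule that depends only on $k$ and $(X_i)$. Under equal sharing, the quantity in (3) is the user's throughput just after joining, as in [1]. Under randomized weights, it is the throughput that the user would get with the mean weight.

## IV. Stability Analysis: Heavy-Tailed File Sizes

### A. File Size Model

For each class, define
$$\Phi_k(a)=\mathbb E\big[G\,\mathbf 1\{S>aG\}\big],\qquad a\ge0.\tag{4}$$
Then $\Phi_k(0)=1$ and $\int_0^\infty\Phi_k=\bar S_k$. Under equal sharing, $\Phi_k=1-F_k$.

**Condition (H).** There are $\alpha\in(1,3)$ and probability measures $\nu_k$ on $(0,\infty)$ such that, for every $k$ and $a>0$,
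$$\Phi_k(a)=\int e^{-\mu a}\nu_k(d\mu),\qquad \Phi_k(a)\Phi_k''(a)\ge\Big(1+\frac1\alpha\Big)\Phi_k'(a)^2.\tag{5}$$

The Lomax tail $(1+a/a_0)^{-\alpha}$ satisfies (5) with equality, with a Gamma distribution as $\nu_k$. By the Cauchy–Schwarz inequality, (5) is preserved under mixtures. Hence every finite-mean mixture of Lomax tails with indices at most $\alpha$ satisfies (H). The tail indices between 1 and 2 reported for Web files [21] lie in this range.

### B. Fluid Model and Background

The network starts empty. We call it *stable* if its first busy period has finite mean. For exponential files and equal sharing, this is the positive recurrence used in [1]. The *load* is
$$\rho=\min_\varphi\max_i\sum_k\frac{\lambda_k\varphi_{ik}\bar S_k}{m_ir_{ik}},\tag{6}$$
where $\varphi_{ik}\ge0$ and $\sum_i\varphi_{ik}=1$ for each $k$. The *capacity* $\lambda^*=\lambda/\rho$ does not depend on $\lambda$.

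Given functions $X_i(t)\ge0$, put
$$\tau_{ik}=\frac{X_i}{m_ir_{ik}},\qquad \tau_k=\min_i\tau_{ik},\qquad a_{ik}(s,t)=\int_s^t\frac{dv}{\tau_{ik}(v)}\in[0,\infty].$$
At a congested BS, $a_{ik}(s,t)$ is the data that a class $k$ user sends per unit of weight during $(s,t]$. Averaging the $\tau_{ik}$ with an optimal $\varphi$ gives
$$\sum_k\lambda_k\bar S_k\tau_k\le\rho N.\tag{7}$$

Let $J=(t_0,t_1]$ with $-\infty\le t_0<t_1<\infty$. A *fluid solution* on $J$ consists of Lipschitz functions $X_i\ge0$ and nondecreasing Lipschitz functions $A_{ik}$ with $\sum_iA_{ik}'=\lambda_k$. The increments of $A_{ik}$ record class $k$ arrivals to BS $i$. We require $X_i(t_0+)=0$ if $t_0$ is finite, together with the following conditions.

- **(F1)** $A_{ik}'=0$ almost everywhere (a.e.) on $\{\tau_{ik}>\tau_k\}$.
- **(F2)** $X_i(t)=\sum_k\int_{t_0}^t\Phi_k(a_{ik}(s,t))\,dA_{ik}(s)$, where $\Phi_k(\infty)=0$.
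- **(F3)** If $X_i(t)=0$ and $t_0<s<t$, then $\sum_k\frac{\bar S_k}{m_ir_{ik}}\big(A_{ik}(t)-A_{ik}(s)\big)\le t-s$.

Our analysis rests on two theorems. The first says that, below capacity, fluid can neither build up from zero nor persist from the infinite past.

**Theorem 1.** *Assume (H). If $\rho<1$, every fluid solution has $X\equiv0$. If $\rho=1$, the same holds for every fluid solution with finite $t_0$.*

The second connects the fluid model to the network. Let $q$ be any positive integer under equal sharing, and let $q=1/8$ under randomized weights. Put $W(T)=\frac1T\mathbb E\int_0^TN(t)^q\,dt$.

**Theorem 2.** *Consider the Throughput based policy with either scheduler.*

*(a) If $\sup_TW(T)<\infty$, the network is stable and $N$ has a finite stationary moment of order $q$.*

*(b) Assume (H) for the distributions $F_k$. Consider systems that differ only in their file size distributions $F_k^n$. Suppose that $\int_0^\infty|F_k^n-F_k|\to0$ under equal sharing, and that $F_k^n=F_k$ under randomized weights. If $W(T_n)\to\infty$ along these systems for some times $T_n$, then the fluid model for $(F_k)$ has a nonzero solution.*

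### C. Stability Analysis

We begin with the standard limit on what any policy can achieve.

**Theorem 3.** *If $\lambda\ge\lambda^*$, no association policy and scheduler that restart whenever the network empties make it stable. This holds even if they know the file sizes of arriving users.*

The Throughput based policy reaches this limit.

**Theorem 4.** *Assume equal sharing and (H); for example, let file sizes be Lomax with index $1<\alpha<3$. For any $B$, $(m_i)$, $(r_{ik})$ and $(p_k)$, the Throughput based policy is stable if and only if $\lambda<\lambda^*$. In that case, the stationary number of users has finite moments of all orders, and the mean delay is finite.*

For these file sizes, its stability region therefore contains those of the SNR based, Load based and Mixed policies in every network.

Intuitively, (5) represents a class as a mixture of exponential subclasses that make the same association decisions. The subclasses react to a change in congestion at different speeds, so their populations cannot all move in step with $X_i$. This mismatch damps oscillations. Users who remain at a BS that is no longer their best choice can feed oscillations. Condition (H) makes the speeds varied enough for the damping to dominate.

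The exact form of the distribution is not essential at a given arrival rate.

**Theorem 5.** *Assume equal sharing, (H) and $\lambda<\lambda^*$. There is $\delta>0$, depending on the network, on $\lambda$ and on $(F_k)$, with the following property. If each $F_k$ is replaced by a distribution $\tilde F_k$ on $(0,\infty)$ with $\int_0^\infty|\tilde F_k-F_k|\le\delta$, the Throughput based policy is stable and has finite mean delay.*

This covers Lomax distributions truncated at a sufficiently large size, as well as suitable finite mixtures of exponentials.

*Remark 1.* Theorem 4 also applies to exponential files when all the rates of a user carry a common random factor $\Gamma$. Suppose that $\Gamma$ is drawn independently for each user from a Gamma distribution with shape in $(1,3)$. The factor does not affect the choice in (3), and the user behaves as if its file size were $S/\Gamma$, which is Lomax.

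*Remark 2.* A single exponential distribution does not satisfy (H), and our proof does not apply to it under equal sharing. We do not claim that the restriction $\alpha<3$ is necessary.

## V. Stability Analysis: Arbitrary File Sizes

### A. Effect of Randomized Weights

The fluid model depends on sizes and weights only through $\Phi_k$, so the scheduler can supply the variability that (H) requires. Integrating (2) gives $\mathbb E[G\mathbf 1\{G<g\}]=(1+\frac{2}{3g})^{-5/2}$. Hence, under randomized weights,
$$\Phi_k(a)=\mathbb E\Big[\Big(1+\frac{2a}{3S}\Big)^{-5/2}\Big].\tag{8}$$
Whatever the distribution of $S$, this is a mixture of Lomax tails of index $5/2$.

### B. Stability Analysis

**Theorem 6.** *Assume randomized weights and arbitrary file size distributions with finite means. For any $B$, $(m_i)$, $(r_{ik})$ and $(p_k)$, the Throughput based policy (3) is stable if and only if $\lambda<\lambda^*$.*

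The scheme remains distributed and online. Each BS draws one random number per user and advertises the sum of the weights present. In particular, Theorem 6 gives the full capacity region for the exponential traffic of [1], with any number of BSs and rates, at the price of changing the scheduler.

*Remark 3.* The proof uses the fact that a user's weight is drawn after it has chosen a BS. We prove no delay bound for this scheduler.

## VI. Conclusions

With Poisson arrivals and fixed link rates, the Throughput based policy is maximally stable in every finite network in two settings. The first is equal sharing with file sizes that satisfy (H). The second is randomized weights with any file sizes of finite mean. We have not treated equal sharing with general light-tailed files, or link rates that change during a transfer.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line; $c_\mu,C_\mu$ may also depend on $\mu$. Let $r_{\min}$ be the smallest positive rate, and let $\bar r=\max m_ir_{ik}$.

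We use three consequences of (H). For $a>0$, let $\nu_k^a(d\mu)=e^{-\mu a}\nu_k(d\mu)/\Phi_k(a)$.

- **(P1)** Under $\nu_k^a$, we have $\mathbb E\mu^2\le(1+\alpha)\operatorname{Var}\mu$. This restates the inequality in (5).
- **(P2)** $\nu_k((0,\mu])>0$ for every $\mu>0$. Otherwise, as $a\to\infty$, the mean of $\nu_k^a$ would tend to a positive number and its variance to zero, contradicting (P1).
- **(P3)** $\Phi_k$ is continuous and log-convex. Hence $\Phi_k(a+y)\ge\Phi_k(a)\Phi_k(y)$ for all $a,y\ge0$, and $\Phi_k(a)-\Phi_k(a+y)\le Cy\,\Phi_k(a)$ for $a\ge1$.

### A. Proof of Theorem 1

Lemmas 1–4 concern a *positive* fluid solution, one in which every $X_i$ is positive throughout $J$. Constants may depend on the solution, but not on time unless stated.

For a class $k$ and a number $\mu>0$, both suppressed in the notation, let
$$u_i=\frac1{\tau_{ik}},\quad u_*=\frac1{\tau_k},\quad \pi_i=\frac{A_{ik}'}{\lambda_k},\quad g_i=\frac{X_i'}{X_i},\quad x_i(t)=\int_{t_0}^te^{-\mu a_{ik}(s,t)}\pi_i(s)\,ds.$$
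For a quantity $f$ depending on $(k,\mu)$, write $\langle f\rangle=\sum_k\lambda_k\int f\,\nu_k(d\mu)$. By (F2), $X_i=\langle x_i\rangle$. Since $x_i$ is nonincreasing in $\mu$, we have $\lambda_k\nu_k((0,\mu])x_i\le X_i$. By (P2), this gives
$$u_ix_i\le C_\mu.\tag{9}$$
For a.e. $t$,
$$x_i'=\pi_i-\mu u_ix_i,\qquad u_i'=-g_iu_i,\qquad X_i'=\langle\pi_i-\mu u_ix_i\rangle,\tag{10}$$
where the last identity follows from the first by Tonelli's theorem.

By (F1), $\pi_i$ vanishes a.e. outside $\{u_i=u_*\}$. Two locally Lipschitz functions have equal derivatives a.e. on the set where they agree. Therefore
$$(\log u_*)'=-\sum_i\pi_ig_i.\tag{11}$$
Let $M_1=\sum_iu_ix_i$ and $M_2=\sum_iu_i^2x_i$. Then
$$M_1'=u_*-\sum_ix_i(\mu u_i^2+u_ig_i),\qquad M_2'=u_*^2-\sum_ix_i(\mu u_i^3+2u_i^2g_i).\tag{12}$$
Put $\kappa=1/M_2$ and $z=\mu M_2/u_*$. Our Lyapunov function is
$$L=\langle\ell\rangle,\qquad \ell=\mu M_1-1-\log z.$$
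Since $z\le\mu M_1$, both terms in $\ell=(\mu M_1-z)+(z-1-\log z)$ are nonnegative.

**Lemma 1.** *We have $z\ge c\min(1,\mu)$ and $0\le L\le C$ on $J$.*

*Proof.* Let $H$ be a Lipschitz constant for all the $\tau_{ik}$. Fix $t$ and let $\delta=\tau_k(t)/(4H)$. Then $t-\delta>t_0$, because $\tau_k(t)\le H(t-t_0)$ when $t_0$ is finite.

Suppose that $s\in[t-\delta,t]$ and $\tau_{ik}(s)=\tau_k(s)$. Then $|\tau_{ik}(v)-\tau_k(t)|\le\tau_k(t)/2$ for $v\in[s,t]$. Thus $u_i(t)\ge\frac23u_*(t)$ and $a_{ik}(s,t)\le2u_*(t)(t-s)$. By (F1),
$$M_2(t)\ge\frac49u_*(t)^2\int_0^\delta e^{-2\mu u_*(t)v}\,dv.$$
Hence $z\ge\frac29(1-e^{-\mu/(2H)})$, which proves the first claim. It follows that
$$-\log z\le C+\log^+(1/\mu).\tag{13}$$
The right side is $\nu_k$-integrable, since $\int\mu^{-1}\nu_k(d\mu)=\bar S_k$. By (10), $\langle\mu M_1\rangle=\lambda-N'\le C$ a.e., and Fatou's lemma extends this bound to every $t$. So $L\le C$. ∎

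Define
$$e_i=g_i+\mu u_i-\kappa u_i^2,$$
$$D=\sum_ix_i\big[e_i^2+\kappa^2u_i^2(u_*^2-u_i^2)\big],\qquad R=\sum_ix_i\,\kappa\mu u_i^2(u_*-u_i).$$
Both $D$ and $R$ are nonnegative.

**Lemma 2.** *$L$ is nonincreasing, and $\int_J\langle D\rangle\,dt<\infty$.*

*Proof.* **Step 1: an identity.** Let $Z=\sum_ig_i[x_i(g_i+\mu u_i)-\pi_i]$. By (11) and (12),
$$-\ell'+Z=\sum_ix_i\big[(g_i+\mu u_i)^2-\kappa\mu u_i^3-2\kappa u_i^2g_i\big]+\kappa u_*^2-\mu u_*.$$
Multiply the last two terms by $1=\sum_i\kappa u_i^2x_i$ and complete the square. The result is
$$-\ell'+Z=D-R.\tag{14}$$
The function $\langle|Z|\rangle$ is locally bounded, and by (10),
$$\langle Z\rangle=\sum_ig_i(X_ig_i-X_i')=0.\tag{15}$$

**Step 2: $D$ dominates $R$.** Let $\eta=\sqrt{1+\alpha}/2$, so that $\eta<1$. Fix $t,i,k$ and $a>0$, and let $\|\cdot\|$ be the norm of $L^2(\nu_k^a)$. Put $\zeta=\kappa u_i^2$ and $d=u_*/u_i-1\ge0$. By Lemma 1, $\|\zeta\|<\infty$.

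The quantities $g_i$, $u_i$ and $d$ do not depend on $\mu$, and $\mu u_i=e_i+\zeta-g_i$. So the standard deviation of $\mu u_i$ is at most $\|e_i\|+\|\zeta\|$. By (P1), $\|\mu u_i\|\le2\eta(\|e_i\|+\|\zeta\|)$. Therefore
$$d\int\mu u_i\zeta\,d\nu_k^a\le2\eta d\,(\|e_i\|+\|\zeta\|)\|\zeta\|\le\eta\big[\|e_i\|^2+(d^2+2d)\|\zeta\|^2\big].$$
The coefficients of $x_i$ in $R$ and $D$ are $d\,\mu u_i\zeta$ and $e_i^2+(d^2+2d)\zeta^2$, respectively. Take $a=a_{ik}(s,t)$, integrate against $\Phi_k(a)\,dA_{ik}(s)$, and sum over $i$ and $k$. This gives
$$\langle R\rangle\le\eta\langle D\rangle.\tag{16}$$

**Step 3: integration.** Fix $t_0<s_0<s_1<s_2\le t_1$. We first show that $\langle R\rangle$ is bounded for $t\in[s_1,s_2]$, with constants depending on these points. By Lemma 1, $\kappa\le C\max(1,\mu)$. So $R\le C\sum_ix_i$ for $\mu\le1$.

Now let $\mu>1$. Fluid that joined BS $i$ at a time $s\in[s_0,t]$ had $u_i(s)=u_*(s)$. It therefore satisfies $u_*(t)-u_i(t)\le C(t-s)$ and $a_{ik}(s,t)\ge c(t-s)$. Fluid that joined earlier has $a_{ik}(s,t)\ge c$, so it contributes at most $Ce^{-c(\mu-1)}$ to $x_i$, by (9) with $\mu=1$. Hence
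$$R\le C\mu^2\Big(\int_0^\infty ve^{-c\mu v}dv+e^{-c(\mu-1)}\Big)\le C.$$

We may now integrate (14) over $[s_1,s_2]$ and apply $\langle\cdot\rangle$. All terms other than $D$ are integrable, so $D$ is too. By (15) and (16),
$$(1-\eta)\int_{s_1}^{s_2}\langle D\rangle\,dt\le L(s_1)-L(s_2).$$
Lemma 1 completes the proof. ∎

**Lemma 3.** *(a) If $t_0=0$ and $\rho\le1$, then $N(t)=o(t)$ as $t\downarrow0$. (b) If $t_0=-\infty$, then $N(t)=o(|t|)$ as $t\to-\infty$.*

*Proof.* (a) Let $y=\sum_ix_i$ and $\Delta=y-\tau_kM_1=\sum_ix_i(1-u_i/u_*)$. Then $0\le\Delta\le y\le t$ and $y'=1-\mu M_1$. Also,
$$\mu yM_1\ge\mu\tau_kM_1^2\ge2\tau_kM_1-\tau_k/\mu.$$
Hence $yy'\le\tau_k/\mu-y+2\Delta$. By (7), $\langle\tau_k/\mu-y\rangle\le(\rho-1)N\le0$. With the Cauchy–Schwarz inequality, we obtain
$$N(t)^2\le\lambda\langle y(t)^2\rangle\le4\lambda\Big\langle\int_0^t\Delta\,ds\Big\rangle.\tag{17}$$
By (9), $\kappa u_*\ge1/M_1\ge c_\mu$. Moreover, $u_i(s)\ge1/(Hs)$. The second term of $D$ therefore gives $\Delta(s)\le C_\mu s^2D(s)$. By Lemma 2, $t^{-2}\int_0^t\Delta\,ds\to0$ for $\nu_k$-a.e. $\mu$. This ratio is at most 1, so (17) and dominated convergence prove (a).

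(b) Fix $i$ and $\epsilon>0$. Let $E=\{t:X_i'(t)\le-\epsilon\}$ and $\mu_0=\epsilon/(2\bar r)$. For $t\in E$ and $\mu\le\mu_0$, we have $e_i\le g_i+\mu u_i\le-\epsilon/(2X_i)$. Since $x_i$ is nonincreasing in $\mu$,
$$\langle x_i\mathbf 1\{\mu\le\mu_0\}\rangle\ge X_i\min_k\nu_k((0,\mu_0]).$$
By (P2), $\langle D\rangle\ge c/X_i$ on $E$, where $c$ depends on $\epsilon$. As $X_i(t)\le C(1+|t|)$, Lemma 2 gives $\int_Edt/(1+|t|)<\infty$. Thus $E\cap[-s,t_1]$ has measure $o(s)$. Integrating the bounded function $X_i'$ over $[-s,t_1]$ gives $X_i(-s)\le\epsilon s+o(s)$. Since $\epsilon$ is arbitrary, (b) follows. ∎

**Lemma 4.** *Under either hypothesis of Theorem 1, there is no positive fluid solution.*

*Proof.* Suppose there is one. If $t_0$ is finite, shift time so that $t_0=0$ and let $I_n=[1/n,2/n]$. Otherwise let $I_n=[-2n,-n]$. By Lemma 3, $\sup_{I_n}N=o(|I_n|)$. We show that the average of $L$ over $I_n$ tends to zero.

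Fix $k$ and $\mu$ with $\int_JD\,dt<\infty$. Put $K=\kappa u_*=\mu/z$, $K_i=\kappa u_i$ and $P_i=\kappa u_i^2x_i$. Then $\sum_iP_i=1$. By Lemma 1, $K_i\le K\le C_\mu$ and $\kappa=K\tau_k\le C_\mu N$. From (12),
$$\kappa'=-K^2+\sum_iP_i\big(2\kappa e_i+2K_i^2-\mu K_i\big).$$
Jensen's inequality gives
$$\Big(\kappa\sum_iP_i|e_i|\Big)^2\le K^2\kappa D,\qquad \Big(\sum_iP_i(K-K_i)\Big)^2\le\sum_iP_i(K^2-K_i^2)\le\kappa D.$$
Consequently,
$$|\kappa'-K(K-\mu)|\le C_\mu\sqrt{\kappa D}.$$
Since $\sup_{I_n}\kappa=o(|I_n|)$, the average of $\kappa'$ over $I_n$ tends to zero. By the Cauchy–Schwarz inequality, so does the average of $\sqrt{\kappa D}$. Hence the average of $K(K-\mu)$ tends to zero.

Now $-\log z=\log(K/\mu)\le K(K-\mu)/\mu^2$. By (13) and the reverse Fatou lemma, the averages of $\langle-\log z\rangle$ have nonpositive upper limit. The averages of $\langle\mu M_1-1\rangle=-N'$ tend to zero. So the averages of $L$ tend to zero. As $L$ is nonnegative and nonincreasing, $L\equiv0$.

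It follows that, at every time and for a.e. $\mu$, we have $\mu M_1=z=1$. Thus $x_i=0$ unless $u_i=u_*$, and $\sum_ix_i=\tau_k/\mu$. Therefore $N'=0$ and, by (7),
$$N=\sum_k\lambda_k\bar S_k\tau_k\le\rho N.$$
If $t_0$ is finite, $N'=0$ contradicts $N(t_0+)=0$ and positivity. If $\rho<1$, the last display is a contradiction. ∎

*Proof of Theorem 1.* We use induction on $B$. Since $X_i$ is Lipschitz, $a_{ik}(s,t)=\infty$ whenever $s<t$ and $X_i$ has a zero in $[s,t]$. So fluid that arrived before a zero of $X_i$ contributes nothing to (F2) afterwards.

Suppose that $N(t_2)>0$ for some $t_2$. Replace $t_1$ by $t_2$, and replace $t_0$ by the last zero of $N$ before $t_2$ if there is one. We may thus assume that $N>0$ on $J$. For every $t$, the set $\mathcal Z(t)=\{i:X_i(t)=0\}$ is then a proper subset of the BSs.

We claim that $\mathcal Z(t)$ is nondecreasing. Let $t<t_1$ with $\mathcal Z=\mathcal Z(t)$ nonempty. Consider the smaller network formed by the BSs in $\mathcal Z$ and all classes that have a positive rate to one of them. By (F1), these classes join only BSs in $\mathcal Z$ during some interval $[t-\delta,t+\delta]$. Applying (F3) on $[t-\delta,t]$ shows that the smaller network has load at most 1.

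The restriction of the solution to this network and to $(t,t+\delta]$ is a fluid solution with finite initial time. It vanishes by the induction hypothesis. So every zero of $X_i$ before $t_1$ is followed by an interval of zeros. The zero set is closed, and the claim follows.

Hence $\mathcal Z(t)$ equals a fixed set $\mathcal Z$ on an initial part of $J$. On that part, classes with a positive rate to $\mathcal Z$ join no other BS. Delete $\mathcal Z$ and these classes. This does not increase the load, and it leaves a positive fluid solution, contradicting Lemma 4. ∎

### B. Proof of Theorem 2

Call $\sigma=S/G$ the *normalized size* of a user, and call the user *$\beta$-large* if $\sigma>\beta$. Let $\varepsilon(\beta)$ be the supremum of
$$\mathbb E\big[S(1+G^q+G^{-1})\mathbf 1\{S>\beta G\}\big]$$
over the classes and systems under consideration. Then $\varepsilon(\beta)\to0$ as $\beta\to\infty$. For fixed distributions this is dominated convergence. For varying ones, $\int|F_k^n-F_k|\to0$ implies uniform integrability.

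For a class $k$ user at BS $i$, let $\xi$ be its remaining data divided by $Gr_{ik}$. Since $G\le X_i$, (1) shows that $\xi$ decreases at rate at least $1/X_i$.

**Proof of part (a).** Choose $b$ with $b^q\ge2\sup_TW(T)$. The expected fraction of $[0,T]$ during which $N\le b$ is at least $1/2$. During such times, every $\xi$ decreases at rate at least $1/b$. So the expected fraction during which $N\le b$ and a $\beta$-large user is present is at most $\lambda b\,\varepsilon(\beta)/r_{\min}$. Choose $\beta$ to make this at most $1/4$.

If $N\le b$ and no $\beta$-large user is present, the network is empty $b\beta/r_{\min}$ time units later, provided that nobody arrives meanwhile. Hence the long-run expected fraction of time during which it is empty is positive. By the renewal-reward theorem, the busy period has finite mean. The same theorem bounds the stationary moment of order $q$ by $\sup_TW(T)$. ∎

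For part (b), we first show that large users make up little of the weight. Let $O_i$ be the total weight of the $\beta$-large users at BS $i$, and let $f_\beta=\sum_iO_i^{q+1}/X_i$, with $0/0=0$.

**Lemma 5.** $\ \mathbb E\int_0^Tf_\beta\,dt\le C\varepsilon(\beta)\,T\,(1+W(T))$.

*Proof.* Let $O_i(y)$ be the weight of the $\beta$-large users at BS $i$ that have $\xi>y$. Put $V=\sum_i\int_0^\infty O_i(y)^{q+1}dy$. Between arrivals, $V$ decreases at rate at least $f_\beta$. A $\beta$-large arrival increases $V$ by at most
$$\frac{S}{Gr_{\min}}\big[(N+G)^{q+1}-N^{q+1}\big]\le CS(1+G^q)(1+N^q).$$
Arrivals are Poisson and their marks are independent of the past. Taking expectations and using $V(0)=0\le V(T)$ proves the lemma. ∎

**Proof of part (b).** Write $W_n$ for $W(T_n)$ in system $n$; we may assume that $W_n\ge1$. Take the network to be empty at negative times. Let $Q_n$ be the probability measure on pairs consisting of a sample path and a time $U\in[0,T_n]$, with density $N(U)^q/(T_nW_n)$ relative to $\mathbb P\times dU$. Steps 1–3 select a suitable pair for each large $n$. Steps 4–7 pass to the limit.

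**Step 1: laws of large numbers.** Enumerate the nonnegative rationals as $\sigma_0=0,\sigma_1,\dots$. We use the compensated Poisson arrival processes and the processes
$$\sum\big(G\mathbf 1\{\sigma>\sigma_l\}-\Phi_k^n(\sigma_l)\big),\tag{18}$$
where the sum runs over the class $k$ users that have joined BS $i$ so far. These are martingales, because a user's choice does not depend on its own $(S,G)$.

For $h\ge1$, the probability that a given one of them oscillates by more than $h^{5/6}$ on a fixed interval of length $h$ is at most $Ch^{-q-1/8}$. Indeed, the Burkholder–Davis–Gundy inequality bounds the $p$-th moment of the oscillation by $Ch^{\max(1,p/2)}$. We take $p=3(q+1)$ under equal sharing and $p=3/2$ under randomized weights.

Call a pair *regular* if it meets two requirements. First, $N(U)\ge W_n^{1/(2q)}$. Second, for every $h=2^j\ge N(U)$, the compensated arrival processes and the martingales (18) with $l\le j$ oscillate by at most $h^{5/6}$ on $[U-h,U]$. Then
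$$Q_n(\text{not regular})\le W_n^{-1/2}+CW_n^{-1}\sum_{j\ge0}(j+1)2^{-j/8}\longrightarrow0.$$
For a regular pair and any real $h\ge N(U)$, the weight arriving in $(s,t]\subset[U-h,U]$ is at most $\lambda(t-s)+Ch^{5/6}$.

**Step 2: a bound on the past.** Let $b\ge2$. Call a regular pair *bad* if $N(t)\ge\max(bN(U),U-t)$ for some $t\le U$. In that case, choose a power of two $h$ with $h\le N(t)<2h$. For large $n$, Step 1 gives $N\ge h/2$ on $[t-h/(4\lambda),t]$. This interval lies in $[U-C_1h,U]$, where $C_1=2+1/(4\lambda)$. Since $N(U)\le2h/b$,
$$N(U)^q\mathbf 1\{\text{bad}\}\le\sum_{h=2^j}\Big(\frac{2h}b\Big)^q\frac{4\lambda}h\int_{U-C_1h}^U\mathbf 1\{N(v)\ge h/2\}\,dv.$$
Integrating over $U\in[0,T_n]$ bounds the right side by $Cb^{-q}\int_0^{T_n}N^q\,dv$. So $Q_n(\text{bad})\le Cb^{-q}$. Fix $b$ to make this at most $1/4$.

**Step 3: few large users.** For integers $w\ge1$ and thresholds $\beta_w$, let
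$$\Xi_w=N(U)^{-q-1}\int_{U-wN(U)}^Uf_{\beta_w}(t)\,\mathbf 1\{N(U)/w\le N(t)\le wN(U)\}\,dt.$$
A given $t$ contributes only when $U\in[t,t+w^2N(t)]$ and $1/N(U)\le w/N(t)$. Fubini's theorem and Lemma 5 therefore give $\mathbb E_{Q_n}\Xi_w\le Cw^3\varepsilon(\beta_w)$. Choose $\beta_w$, independently of $n$, so that this is at most $4^{-w}/2$. With $Q_n$-probability at least $1/2$,
$$\Xi_w\le2^{-w}\quad\text{for every }w.\tag{19}$$
For every large $n$, we can thus fix a pair that is regular, is not bad, and satisfies (19). The rest of the proof is deterministic.

**Step 4: rescaling.** Put $N_n=N(U)$, so that $N_n\to\infty$. For $t\le0$, let $X_i^n(t)=X_i(U+N_nt)/N_n$. Then
$$\sum_iX_i^n(0)=1,\qquad \sum_iX_i^n(t)\le\max(b,|t|).\tag{20}$$
Pass to a subsequence along which $-U/N_n\to t_0\in[-\infty,0]$. By regularity, we may also assume the following.

- The scaled numbers of class $k$ users joining BS $i$, counted from scaled time 0, converge locally uniformly to nondecreasing Lipschitz functions $A_{ik}$. They satisfy $\sum_iA_{ik}'=\lambda_k\mathbf 1\{t>t_0\}$.
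- Give each such user mass $G/N_n$ at the point (scaled arrival time, $\sigma$). On bounded time intervals, these measures converge weakly to $dA_{ik}\times(-d\Phi_k)$.
- On each bounded time interval, all arriving weights are $O(N_n^{5/6})$.

The function $X_i^n$ minus the scaled cumulative weight that has joined BS $i$ is nonincreasing. By Helly's theorem, we may assume that $X_i^n(t)\to X_i(t)$ for every $t\le0$. The function $X_i(t)-\lambda t$ is nonincreasing, and $X_i=0$ before $t_0$. From now on, $X_i$, $N$, $\tau_{ik}$ and $a_{ik}$ refer to this limit.

**Step 5: (F2) holds a.e.** Fix $t$ with $X_i(t)>0$. While present, a class $k$ user at BS $i$ sends data per unit of weight at rate $r_{ik}\min(N_n/G,m_i/X_i^n)$ in scaled time. We claim that the integral of this expression over $[s,t]$ tends to $a_{ik}(s,t)$, uniformly over $G=O(N_n^{5/6})$.

If $\inf_{[s,t]}X_i>0$, convergence on a fine grid and the bound on arriving weight keep $X_i^n$ bounded away from zero on $[s,t]$. Bounded convergence then applies. If the infimum is zero, there is $v_0\in[s,t)$ with $X_i(v)\le\lambda(v-v_0)$ for $v>v_0$. Then $a_{ik}(s,t)=\infty$, and Fatou's lemma proves the claim.

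The rate of any user present is at least $r_{\min}/X_i^n$. By (20), the users with $\sigma\le\beta$ that are present at $t$ therefore arrived in a bounded interval. Consider those whose remaining data per unit of weight exceeds $y\ge0$. Their scaled weight tends to
$$\sum_k\int_{-\infty}^t\big[\Phi_k(a_{ik}(s,t)+y)-\Phi_k(\beta)\big]^+dA_{ik}(s).\tag{21}$$
This follows from the weak convergence in Step 4, since the service received is monotone in $s$ and both $A_{ik}$ and $\Phi_k$ are continuous.

Let $Y_i(t)$ be the right side of (F2). Taking $y=0$ in (21) shows that $Y_i(t)\le X_i(t)$. It also shows that, for every $\beta$, the scaled weight of the $\beta$-large users has a limit of at least $X_i(t)-Y_i(t)$. By (19) and Fatou's lemma,
$$\int_{-w}^0\mathbf 1\{X_i>0,\ 1/w<N<w\}\frac{(X_i-Y_i)^{q+1}}{X_i}\,dt\le2^{-w}.$$
Letting $w\to\infty$ gives $Y_i=X_i$ a.e. on $\{X_i>0\}$. Call $t$ *good* if $Y_i(t)=X_i(t)>0$.

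**Step 6: $X_i$ is Lipschitz.** If $X_i>0$ on $[s,t]$, then (P3) gives
$$Y_i(s)\min_k\Phi_k(a_{ik}(s,t))\le Y_i(t)\le Y_i(s)+\lambda(t-s).\tag{22}$$
We claim that, for a constant $C_0$, every good $t$ and every $y>0$,
$$\sum_k\int_{-\infty}^t\big[\Phi_k(a_{ik}(s,t))-\Phi_k(a_{ik}(s,t)+y)\big]dA_{ik}(s)\le C_0\,yX_i(t).\tag{23}$$
The part with $a_{ik}(s,t)\ge1$ is bounded by (P3). On the remaining part, a.e. $s$ is good, and the corresponding values for all classes are at most $\bar r/r_{\min}$. So (22) gives $X_i(s)\le CX_i(t)$. In the variable $a=a_{ik}(s,t)$, we then have $dA_{ik}\le CX_i(t)\,|da|$. Finally, $\int_0^1[\Phi_k(a)-\Phi_k(a+y)]\,da\le y$. This proves (23).

Let $t$ be good and $C_0y\le1/2$. By (21) and (23), the users whose remaining data per unit of weight exceeds $y$ have scaled weight at least $(1-C_0y)X_i(t)-o(1)$. While they are all present, $X_i^n\ge X_i(t)/3$ for large $n$. Hence they all stay until time $t+yX_i(t)/(3\bar r)$.

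Given $t'\in(t,0]$, take $y=3\bar r(t'-t)/X_i(t)$. We obtain
$$X_i(t')\ge X_i(t)-6\bar rC_0(t'-t).$$
This also holds when $C_0y>1/2$, since the right side is then negative. It extends to every $t$ with $X_i(t)>0$ by approaching $t$ from the left through good times and using that $X_i(t)-\lambda t$ is nonincreasing. It is trivial when $X_i(t)=0$.

So $X_i$ is Lipschitz. Monotone functions that converge pointwise to a continuous limit converge locally uniformly, and therefore so does $X_i^n$. Also $t_0<0$, and $X_i(t_0)=0$ if $t_0$ is finite. By (22), $Y_i$ is continuous on $\{X_i>0\}$, so (F2) holds throughout that set. At a zero of $X_i$, both sides of (F2) vanish.

**Step 7: (F1) and (F3).** The reciprocal of the quantity in (3), divided by $N_n$, converges locally uniformly to $\tau_{ik}$. If $\tau_{ik}(t)>\tau_k(t)$, then for large $n$ no class $k$ user joins BS $i$ in a fixed neighborhood of $t$. This gives (F1).

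Let $X_i(t)=0$ and $t_0<s<t$. Consider the class $k$ users with $\sigma\le\beta$ that join BS $i$ during $(s,t]$. By Step 4, their scaled total file size tends to
$$\big(A_{ik}(t)-A_{ik}(s)\big)\int_0^\beta\sigma\,(-d\Phi_k(\sigma)).$$
Those still present at $t$ account for at most $\beta X_i^n(t)\to0$ of this amount. Each of the others has used $S/r_{ik}$ units of RF chain time, and $m_iN_n(t-s)$ units are available. Summing over $k$ and letting $\beta\to\infty$ gives (F3).

We have constructed a fluid solution on $(t_0,0]$ with $N(0)=1$. ∎

### C. Proofs of Theorems 3–6

*Proof of Theorem 3.* Suppose that the network is stable. Let $\bar T$ be the mean length of a cycle, which consists of an idle period and the following busy period. By Wald's identity, class $k$ brings an expected amount $\lambda_k\bar S_k\bar T$ of data per cycle. Let $\varphi_{ik}$ be the fraction of this expected amount that is sent to BS $i$. All of it is transmitted during the busy period, so
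$$\sum_k\frac{\lambda_k\varphi_{ik}\bar S_k\bar T}{r_{ik}}\le m_i\Big(\bar T-\frac1\lambda\Big)\quad\text{for every }i.$$
Thus $\rho<1$, that is, $\lambda<\lambda^*$. ∎

*Proof of Theorem 4.* Necessity follows from Theorem 3. Let $\lambda<\lambda^*$ and fix a positive integer $q$. If $\sup_TW(T)=\infty$, Theorem 2(b) with $F_k^n=F_k$ gives a nonzero fluid solution, contradicting Theorem 1. Theorem 2(a) now gives stability and a finite moment of order $q$. The case $q=1$ and Little's law give a finite mean delay. ∎

*Proof of Theorem 5.* Take $q=1$. If no $\delta$ works, then by Theorem 2(a) there are distributions $F_k^n$ with $\int|F_k^n-F_k|\le1/n$ for which $\sup_TW(T)=\infty$. Choose $T_n$ with $W(T_n)\ge n$. Theorem 2(b) gives a nonzero fluid solution for $(F_k)$, contradicting Theorem 1. ∎

*Proof of Theorem 6.* Necessity follows from Theorem 3. By (8), Condition (H) holds with $\alpha=5/2$. If $\lambda<\lambda^*$, Theorems 1 and 2(b) give $\sup_TW(T)<\infty$ for $q=1/8$. Theorem 2(a) gives stability. ∎
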